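# Exact Kullback-Leibler Oracle Inequalities in Poisson Regression without a Bound on the Regression Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

The log-mean $f$ of $n$ independent Poisson counts is estimated with the help of a collection of linear models. We construct an estimator whose Kullback-Leibler risk satisfies an oracle inequality with leading constant one, for every $f$, every fixed design and every finite collection. In earlier inequalities for this risk, one assumes $|f|\le B$ and the variance term is exponential in $B$. Here no bound is needed, and the dependence on $B$ is at most logarithmic. For a smooth wavelet space of dimension $D$, the remainder has order
$$\frac Dn\log\Big(e+\min\Big\{\Big(B-\log\frac nD\Big)_+,\frac nD\Big\}\Big),$$
which we prove to be the minimax risk. We also remove the exponential factor from the penalty of the penalized maximum likelihood estimator.

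**Keywords and phrases:** aggregation, Kullback-Leibler risk, leverage, minimax risk, model selection, oracle inequality, Poisson regression, wavelets.

## 1 Introduction

The variance of a Poisson count equals its mean. Risk bounds that rely on a comparison with least squares therefore involve the ratio of the largest to the smallest admissible mean, and this ratio is often huge. We determine what really has to be paid for it.

Let $Y_1,\dots,Y_n$ be independent Poisson variables with means $\mu_i=e^{f(x_i)}$, the design $(x_i)$ being deterministic. A function $h$ is identified with the vector of its values $h_i=h(x_i)$. The contrast and the loss are
$$\gamma_n(h)=\frac1n\sum_{i=1}^n(e^{h_i}-Y_ih_i),\qquad K(f,h)=\frac1n\sum_{i=1}^n\big(e^{h_i}-e^{f_i}-e^{f_i}(h_i-f_i)\big).$$
We are given finitely many nonzero linear subspaces $S_m\subset\mathbb R^n$, $m\in\mathcal M$, and integers $D_m$ with $\dim S_m\le D_m\le n$.

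Our starting point is Theorem 3.1 of (Leblanc & Letué 2006). It assumes a localized orthonormal basis, dimensions $D_m\le n^{a}$ with $a<1/2$, and a known bound $B$ on $|f|$. For the penalized maximum likelihood estimator it gives
$$\mathbb E\big(K(f,\hat f_{\hat m})\mathbf 1_{\Omega_n}\big)\le C\min_m\Big\{K(f,\bar f_m)+C'e^{2B}(1+\mathcal L_m)\frac{D_m}n\Big\}+\frac{C''}n.\tag{1.1}$$
Here $C\ge4$, $\Omega_n$ is an event of large probability, $\mathcal L_m$ is a weight, and $\bar f_m$ minimizes $K(f,\cdot)$ on $S_m$. The minimum is restricted to the models with $|\bar f_m|\le B$. The authors drop the exponential factor and the restriction on the dimension in their simulations, but their theorem covers neither change.

We prove three results.

1. There is an estimator for which (1.1) holds with $C=1$, without $\Omega_n$ and without any of the above assumptions (Theorem 3.1). The factor $e^{2B}$ is replaced by at most $\log(e+B)$. For localized bases it is replaced by a numerical constant, up to dimensions of order $ne^{-B}$.
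2. The remainder of this inequality is optimal, jointly in $n$, $D_m$ and $B$, on the usual wavelet spaces with at least three vanishing moments (Theorem 4.1).
3. The penalized maximum likelihood estimator needs no exponential factor either (Theorem 3.2). For nested localized models, any penalty $c_{\rm pen}D_m/n$ with $c_{\rm pen}>1/2$ works, up to dimensions proportional to $n$.

In (Rigollet 2012), Kullback-Leibler inequalities with leading constant one are proved for generalized linear models, for one linear span or one finite dictionary. In (Abramovich & Grinshtein 2016), collections of models are treated with leading constant $4/3$, for families with a bounded variance function. In both papers the term of order $D/n$ is multiplied by the ratio of the extreme variances, which corresponds to $e^{2B}$ here.

More is known for the Hellinger risk. In (Birgé 2007), linear models for $\sqrt\mu$ are selected by testing. In (Chen 2022), a model selection theorem without boundedness is obtained for exponential families, with leading constant about $150$ and a remainder of order $(D/n)\log(en/D)$. These estimators have robustness properties that we do not claim, but their bounds do not control $K$. In (Cleynen & Lebarbier 2014), penalty constants above $1/2$ are justified for piecewise constant Poisson means, again in Hellinger risk. Asymptotic results on Akaike's criterion are in (Flynn, Hurvich & Simonoff 2013).

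In (Lerasle & Roche 2026), the Poisson maximum likelihood estimator is studied in one well-specified model with Gaussian design. It reaches the rate $D/n$ once $n$ is exponentially large in the signal strength. In logistic regression, mixtures are known to replace exponential constants by a factor $\log(Bn)$ (Foster et al. 2018), and $D\log(en/D)$ is the worst-case order of the log-likelihood ratio (Chardon, Pathak & Zhivotovskiy 2026).

Two of our tools come from elsewhere. Refitting a penalized likelihood after adding a virtual observation is the principle of the sample minmax predictor of (Mourtada & Gaïffas 2022), who treat Gaussian and logistic regression. Our last step is the progressive mixture of (Barron 1987), (Yang 2000) and (Catoni 2004), run in continuous time; see (Komaki 2006) for the Poisson identity behind it. The main new ingredient is the nonconvex penalty (3.4). It adds curvature only where the intensity is too low, and its cost does not depend on how high the intensity is elsewhere.

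Section 2 fixes the notation. Section 3 contains the estimators and the oracle inequalities, and Section 4 the lower bounds. The proofs are in Section 5, with four technical lemmas left to the Appendix.

## 2 Linear models and wavelets

### 2.1 Notations and leverage

We use the unnormalized norms $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$, the scalar product $\langle\cdot,\cdot\rangle$ and the canonical basis $(\delta_i)$ of $\mathbb R^n$. Exponentials and logarithms act coordinatewise. We set $\underline h=\min_ih_i$, $\log_+x=\log\max(x,1)$, $\omega(x)=e^x-1-x$ and
$$\mathrm{KL}(\mu,\nu)=\sum_i\mu_i\,\omega\big(\log(\nu_i/\mu_i)\big),$$
so that $\mathrm{KL}(\mu,e^h)=nK(f,h)$. The inequality $\omega(x+a)\ge0$ can be rewritten as
$$a-\omega(x)\le e^x(e^a-1),\qquad a,x\in\mathbb R.\tag{2.1}$$

The *leverage* of a subspace $S$ is
$$\kappa(S)=\sup\{|u|_\infty^2:\ u\in S,\ |u|_2\le1\}\le1,$$
and $\kappa_m=\kappa(S_m)$. In (Leblanc & Letué 2006), $S_m$ has a basis $(\phi_\lambda)$ which is orthonormal for $n^{-1}\langle\cdot,\cdot\rangle$ and satisfies $|\sum\beta_\lambda\phi_\lambda|_\infty\le b^{loc}\sqrt{D_m}|\beta|_\infty$. Since $|\beta|_\infty\le|\beta|_2$, this implies
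$$\kappa_m\le(b^{loc})^2D_m/n.\tag{2.2}$$

### 2.2 Wavelet spaces on $[0,1]$

This subsection is needed only for Section 4. Let $\varphi$ be a continuous, compactly supported, orthonormal scaling function with $\int\varphi=1$, whose wavelet has at least three vanishing moments. Let $V_j$ be the associated space of dimension $D=2^j$ on $[0,1]$, either periodized or boundary corrected. We use the following standard facts (Daubechies 1992; Cohen, Daubechies & Vial 1993). They hold for $j$ large enough, with constants depending only on the wavelet.

- **(W1)** $V_j$ has an orthonormal basis $(\sqrt D\,\varphi_k(D\,\cdot))_k$. The functions $\varphi_k$ are uniformly bounded and uniformly equicontinuous on $[0,D]$. Each is supported on at most two intervals of bounded length, and a bounded number of these supports meet any unit interval.
- **(W2)** For some integer $L$, $\varphi$ is supported in $[-L,L]$, and $V_j$ contains the constants and the functions $\varphi(D\cdot-k)$, $L\le k\le D-L$.
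- **(W3)** Every polynomial $q$ of degree at most two satisfies $q(x)=\sum_{k\in\mathbb Z}\big(\int q(t+k)\varphi(t)dt\big)\varphi(x-k)$.

## 3 Model selection and aggregation

Fix weights $\Delta_m$ such that
$$\sum_{m\in\mathcal M}e^{-\Delta_m}\le1.\tag{3.1}$$

### 3.1 The estimator

**Floors.** Fix a model $m$ and write $D=D_m$. A *floor* is a pair $(A,w)$, with $A\subset\{1,\dots,n\}$ and $w\in[0,\infty)^A$, such that
$$4u_i^2\le\sum_{j\in A}w_ju_j^2\qquad\text{for all }u\in S_m,\ i\in A.\tag{3.2}$$
The *depth* of $h$ below the floor is the vector $d_i(h)=(\log w_i-h_i)_+$, $i\in A$, with $d_i(h)=0$ if $w_i=0$.

By Lemma 6.2, every set $A$ carries a floor $(A,w^A)$ with $|w^A|_\infty\le4$ and $|w^A|_1\le4D$. We use three kinds of floors:

1. $A=\{1,\dots,n\}$ and $w\equiv4\kappa_m$;
2. $A=\{1,\dots,n\}$ and $w=w^A$;
3. $(A,w^A)$, for each $A$ in $\mathcal A_m=\big\{\{i:h_i\ge\log(D/n)\}:h\in S_m\big\}$.

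The first two receive mass $1/3$ each. Each floor of the third kind receives mass $1/(3|\mathcal A_m|)$.

For each floor and each integer $0\le k\le\lceil\log(9n/D)\rceil$, Lemma 6.3 provides a nonempty set $\mathcal C\subset[0,\infty)^A$ of at most $(4e^{k+2})^D$ points such that, for $h\in S_m$,
$$|w|_1|d(h)|_\infty^2\le e^kD\quad\Longrightarrow\quad\min_{c\in\mathcal C}\sum_{i\in A}w_i(d_i(h)-c_i)^2\le D.\tag{3.3}$$
A *candidate* $\tau$ consists of a model $m$, one of its floors, such an integer $k$, and a point $c\in\mathcal C$. Its weight is
$$\pi_\tau=e^{-\Delta_m}\times(\text{mass of the floor})\times2^{-k-1}/|\mathcal C|.$$
There are finitely many candidates, and $\sum_\tau\pi_\tau\le1$.

**The fit of a candidate.** For $x\in\mathbb R$ and $c\ge0$, let
$$p(x,c)=\begin{cases}(x+c)^2/4,&x\le0,\\ c^2/2-(c-x)_+^2/4,&x>0.\end{cases}\tag{3.4}$$
For $i\in A$ put $G_i(t)=e^t+w_i\,p(t-\log w_i,c_i)$, with $G_i(t)=e^t$ if $w_i=0$.

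The function $p(\cdot,c)$ is continuously differentiable and piecewise quadratic. Its second derivative equals $1/2$ on $x<0$ and is at least $-1/2$ on $x>0$. Consequently
$$G_i''(t)\ge\tfrac12\max(e^t,w_i)\ \text{ a.e.},\qquad 0\le G_i(h_i)-e^{h_i}\le\tfrac12w_i(d_i(h)-c_i)^2.\tag{3.5}$$

For $y\in\mathbb N^n$, let $\hat h^\tau(y)$ minimize $\sum_{i\in A}(G_i(h_i)-2y_ih_i)$ over the restrictions to $A$ of the elements of $S_m$. By (3.2) and (3.5) this criterion is strongly convex, so the minimizer exists and is unique. Define
$$g_i^\tau(y)=\exp\big(\hat h_i^\tau(y+\delta_i)\big)\quad(i\in A),\qquad g_i^\tau(y)=D/n\quad(i\notin A).$$

**Mixing the candidates.** Give each of the $Y_i$ counts at $x_i$ an independent uniform mark in $[0,1]$. Let $N_i(t)$ be the number of these marks in $[0,t]$, and let $Y'=Y-N(1/2)$. With $g^\tau=g^\tau(Y')$, put
$$\bar g(t)=\frac{\sum_\tau\pi_\tau\, g^\tau\exp\big(\langle N(t),\log g^\tau\rangle-t|g^\tau|_1\big)}{\sum_\tau\pi_\tau\exp\big(\langle N(t),\log g^\tau\rangle-t|g^\tau|_1\big)},\qquad
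\tilde f=\log\mathbb E\Big(2\int_0^{1/2}\bar g(t)\,dt\ \Big|\ Y\Big).\tag{3.6}$$
The conditional expectation is an average over the marks. Thus $\tilde f$ is a function of $Y$, of the models and of their weights only.

### 3.2 Oracle inequalities

For $h\in S_m$, define
$$\rho_m(h)=\min\Big\{\frac{n\kappa_m}{D_m}\big(\log(4\kappa_m)-\underline h\big)_+^2,\ \ \big(1+(-\underline h)_+\big)^2,\ \ \frac n{D_m}\Big\}.\tag{3.7}$$

**Theorem 3.1.** *For every $n\ge1$, every finite collection of models with weights satisfying (3.1), and every $f\in\mathbb R^n$,*
$$\mathbb E\,K(f,\tilde f)\le\min_{m\in\mathcal M}\ \inf_{h\in S_m}\Big\{K(f,h)+6\big(6+\log_+\rho_m(h)\big)\frac{D_m}n+\frac{2\Delta_m}n\Big\}.$$

The remainder does not involve $f$, and it involves $h$ only through its minimum. The three terms of (3.7) have the following consequences.

- If $e^{\underline h}\ge4\kappa_m$, the remainder is $(36D_m+2\Delta_m)/n$. Under (2.2) this covers every $h\ge-B$ as long as $D_m\le ne^{-B}/(2b^{loc})^2$.
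- For any subspace and any $h\ge-B$, the factor in front of $D_m/n$ is at most $36+12\log(1+B)$.
- This factor never exceeds $36+6\log(n/D_m)$.

The estimator $\tilde f$ need not belong to a model. It uses a number of candidates that is exponential in the dimension, and we make no claim of computational efficiency for it.

We turn to the penalized maximum likelihood estimator. Given $B>0$, let $S_m(B)=\{h\in S_m:|h|_\infty\le B\}$ and
$$\hat f_m=\arg\min_{h\in S_m(B)}\gamma_n(h),\qquad\hat m\in\arg\min_{m\in\mathcal M}\big(\gamma_n(\hat f_m)+\mathrm{pen}(m)\big).$$
The only change from (Leblanc & Letué 2006) is that the bound $B$ is imposed as a constraint, whereas they discard the models whose estimator exceeds it.

**Theorem 3.2.** *Let $\theta\in(0,1)$, $\alpha\in(0,1]$ and $\lambda=\theta\alpha/(20(1+B))$. Put*
$$E_m=0\ \text{ if }\ \kappa_me^B\le\frac{\theta^2\alpha^2}{125},\qquad E_m=D_m\log\Big(1+\frac{400B}{\theta\alpha^2}\Big)\ \text{ otherwise}.$$
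*Suppose that the penalty is deterministic and satisfies*
$$\mathrm{pen}(m)\ge\frac{1+\alpha}{2\theta}\,\frac{D_m}n+\frac{\Delta_m+E_m}{\lambda n}.\tag{3.8}$$
*Then, whenever $|f|_\infty\le B$,*
$$\mathbb E\,K(f,\hat f_{\hat m})\le\frac1{1-\theta}\min_{m\in\mathcal M}\Big\{\min_{h\in S_m(B)}K(f,h)+\mathrm{pen}(m)\Big\}.$$

The leading constant can be taken arbitrarily close to one, and the required penalty grows at most like $B\log B$.

For this estimator, a factor of order $B$ cannot be avoided in general. Take the single model $\mathbb R^n$ and $f=0$. The estimator equals $-B$ wherever $Y_i=0$, so its risk is at least $(B-1)/e$. The risk of $\tilde f$ in the same situation is at most $36$.

### 3.3 Choice of the weights

Any weights $\mathcal L_m$ with $\sum_me^{-\mathcal L_mD_m}\le\Sigma$ can be used, by taking $\Delta_m=\mathcal L_mD_m+\log\Sigma$.

1. **Polynomially many models per dimension.** Fix $c_{\rm pen}>1/2$, and choose $\theta,\alpha$ with $(1+\alpha)/(2\theta)<c_{\rm pen}$. Suppose that all the $E_m$ vanish. Under (2.2), this allows dimensions up to a fixed multiple of $ne^{-B}$. Let
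$$\zeta=\lambda\Big(c_{\rm pen}-\frac{1+\alpha}{2\theta}\Big),\qquad\Sigma=\sum_me^{-\zeta D_m},\qquad\Delta_m=\zeta D_m+\log\Sigma.$$
The right-hand side of (3.8) is then $c_{\rm pen}D_m/n$ plus a term that does not depend on $m$ and so does not affect $\hat m$. Hence the penalty $c_{\rm pen}D_m/n$ gives
$$(1-\theta)\,\mathbb E\,K(f,\hat f_{\hat m})\le\min_m\Big\{\min_{h\in S_m(B)}K(f,h)+c_{\rm pen}\frac{D_m}n\Big\}+\frac{\log\Sigma}{\lambda n},$$
where $\Sigma$ is bounded independently of $n$. This covers Akaike's value $1$, as well as the value $1.2$ calibrated numerically in (Leblanc & Letué 2006).

2. **Exponentially many models per dimension.** If at most $e^{aD}$ models have $D_m=D$, take $\Delta_m=(a+1)D_m$. The second wavelet collection of (Leblanc & Letué 2006) has $a=1$. For it, the remainder in Theorem 3.1 is $(40+6\log_+\rho_m(h))D_m/n$.

## 4 Lower bounds on wavelet spaces

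Let $x_i=i/n$, and let $V_j$ be as in Section 2.2. Let $\tilde f$ be built on the single model $V_j$, with $D=2^j$ and $\Delta=0$. Put
$$\psi(n,D,B)=\frac Dn\log\Big(e+\min\Big\{\Big(B-\log\frac nD\Big)_+,\frac nD\Big\}\Big).$$

**Theorem 4.1.** *There are positive constants $D_0,c_1,C_1$, depending only on the wavelet, such that for all $D_0\le D=2^j\le n$ and all $B\in[1,\infty]$,*
$$\inf_{\hat f}\ \sup_{f\in V_j,\ |f|_\infty\le B}\mathbb E\,K(f,\hat f)\ge c_1\psi(n,D,B),\tag{4.1}$$
*where the infimum is over all estimators, and*
$$\sup_{f\in\mathbb R^n}\Big\{\mathbb E\,K(f,\tilde f)-\inf_{h\in V_j,\ \underline h\ge-B}K(f,h)\Big\}\le C_1\psi(n,D,B).\tag{4.2}$$

The left-hand side of (4.1) is at most that of (4.2), so both have order $\psi$. The bound $B$ therefore has no effect on the order of the risk until it reaches $\log(n/D)$. Beyond this threshold the risk grows logarithmically, and it saturates at $(D/n)\log(en/D)$. The estimator $\tilde f$ attains all three regimes without knowing $B$, even when $f\notin V_j$.

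Some condition on the wavelet is necessary. For piecewise constant functions on $D$ cells, adding one count to each cell total gives an excess risk of at most $D/n$. This follows from Jensen's inequality and the bound $\mathbb E(Z+1)^{-1}\le1/\mathbb EZ$ for a Poisson variable $Z$.

Among arbitrary subspaces, the last two terms of (3.7) give the correct order.

**Corollary 4.1.** *There are numerical constants $D_0',c_2>0$ with the following property. For $D_0'\le D\le n$ and $B\ge1$, some subspace $S\subset\mathbb R^n$ of dimension at most $D$ satisfies*
$$\inf_{\hat f}\ \sup_{f\in S,\ |f|_\infty\le B}\mathbb E\,K(f,\hat f)\ge c_2\frac Dn\log\big(e+\min\{B,n/D\}\big).$$

## 5 Proofs

### 5.1 Proof of the oracle inequality given in Theorem 3.1

The $N_i$ are independent Poisson processes with rates $\mu_i$. In particular, $Y'$ has independent Poisson coordinates with means $\mu_i/2$, and it is independent of $(N(t))_{t\le1/2}$. We use two propositions, proved in Section 5.3.

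**Proposition 5.1.** *Let $\tau$ be a candidate with model $m$, floor $(A,w)$ and point $c$. If $h\in S_m$ satisfies $h_i\le\log(D_m/n)$ for all $i\notin A$, then*
$$\mathbb E\,\mathrm{KL}(\mu,g^\tau(Y'))\le\mathrm{KL}(\mu,e^h)+(4e+1)D_m+\frac12\sum_{i\in A}w_i(d_i(h)-c_i)^2.$$

**Proposition 5.2.** *For every candidate $\tau$,*
$$\mathbb E\,\mathrm{KL}(\mu,e^{\tilde f})\le\mathbb E\,\mathrm{KL}(\mu,g^\tau(Y'))+2\log(1/\pi_\tau).$$

Fix $m$ and $h\in S_m$. Write $D=D_m$, $\rho=\rho_m(h)$ and $\ell=\log_+\rho$. Choose a floor of the first, second or third kind, according to which term attains the minimum in (3.7). In the third case take $A=\{i:h_i\ge\log(D/n)\}$.

In these three cases, $|w|_1|d(h)|_\infty^2/D$ is bounded respectively by
$$\frac{4n\kappa_m}D\big(\log(4\kappa_m)-\underline h\big)_+^2,\qquad4\big(\log4+(-\underline h)_+\big)^2,\qquad4\log^2(4n/D).$$
We have $4\log^24<9$, and $\log^2x\le4e^{-2}x$ for $x\ge1$. So the relevant bound is at most $9\rho$ in each case.

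Take $k=\lceil\log_+(9\rho)\rceil$, which is allowed because $\rho\le n/D$. Take a point $c$ attaining the minimum in (3.3). For the resulting candidate, Proposition 5.1 gives
$$\mathbb E\,\mathrm{KL}(\mu,g^\tau(Y'))\le\mathrm{KL}(\mu,e^h)+(4e+3/2)D.$$

By Lemma 6.3, $\log|\mathcal A_m|\le D\log(en/D)$, which equals $D(1+\ell)$ in the third case. Hence, in all three cases,
$$\begin{aligned}\log(1/\pi_\tau)&\le\Delta_m+\log3+D(1+\ell)+(k+1)\log2+D(k+2+\log4)\\&\le\Delta_m+D\big(3+\log24+\ell+(1+\log2)k\big)\\&\le\Delta_m+D(11.6+2.7\,\ell).\end{aligned}$$
The last line uses $k\le1+\log9+\ell$. Since $4e+3/2+23.2<36$ and $5.4<6$, the theorem follows from Proposition 5.2 after division by $n$. $\square$

### 5.2 Proof of Theorem 3.2

The proof rests on the following exponential inequality.

**Proposition 5.3.** *Let $\theta,\alpha,\lambda$ be as in Theorem 3.2, let $\eta=\theta\alpha^2/100$, and assume $|f|_\infty\le B$. Let $\mathcal H\subset S_m(B)$ be nonempty, compact and convex. Suppose either that $\kappa_me^B\le\theta^2\alpha^2/125$, or that $\mathcal H$ has diameter at most $\eta$ for $|\cdot|_\infty$. Then*
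$$W(\mathcal H)=\max_{h\in\mathcal H}\big\{\langle h-f,Y-\mu\rangle-\theta\,\mathrm{KL}(\mu,e^h)\big\}$$
*satisfies $\ \log\mathbb E\,e^{\lambda W(\mathcal H)}\le\lambda(1+\alpha)D_m/(2\theta)$.*

Put $W_m=W(S_m(B))$. If $E_m=0$, apply the proposition to $S_m(B)$.

Otherwise, the usual volume argument covers $S_m(B)$ by at most $(1+4B/\eta)^{D_m}=e^{E_m}$ closed sup-norm balls of radius $\eta/2$ centred in $S_m(B)$. Apply the proposition to the intersection of each ball with $S_m(B)$, and sum the bounds.

In both cases, (3.8) gives $\mathbb E\exp\big(\lambda(W_m-n\,\mathrm{pen}(m))\big)\le e^{-\Delta_m}$. By Jensen's inequality and (3.1),
$$\mathbb E\max_{m}\big(W_m-n\,\mathrm{pen}(m)\big)\le0.\tag{5.1}$$

Now $n(\gamma_n(h)-\gamma_n(f))=nK(f,h)-\langle h-f,Y-\mu\rangle$ for every $h$. For fixed $m$ and $h\in S_m(B)$, the inequality $\gamma_n(\hat f_{\hat m})+\mathrm{pen}(\hat m)\le\gamma_n(h)+\mathrm{pen}(m)$ therefore implies
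$$(1-\theta)nK(f,\hat f_{\hat m})\le nK(f,h)+n\,\mathrm{pen}(m)-\langle h-f,Y-\mu\rangle+W_{\hat m}-n\,\mathrm{pen}(\hat m).$$
Take expectations and use (5.1). $\square$

### 5.3 Proofs of the propositions

#### 5.3.1 Two Poisson identities

Let $Z$ have independent Poisson coordinates, and let $\Phi$ have at most exponential growth. A shift of the summation index gives the identity of (Chen 1975) and (Hudson 1978):
$$\mathbb E\big(Z_i\Phi(Z)\big)=\mathbb E(Z_i)\,\mathbb E\,\Phi(Z+\delta_i).\tag{5.2}$$

Next let $F(t,y)$ be continuously differentiable in $t$, with $|F|+|\partial_tF|\le Ce^{C|y|_1}$. Termwise differentiation of the Poisson series gives
$$\frac d{dt}\mathbb E\,F(t,N(t))=\mathbb E\Big(\partial_tF(t,N(t))+\sum_i\mu_i\big[F(t,N(t)+\delta_i)-F(t,N(t))\big]\Big).\tag{5.3}$$

#### 5.3.2 Proof of Proposition 5.1

We drop $\tau$ from the notation and write $D=D_m$. For $i\notin A$ we have $g_i=D/n\ge e^{h_i}$, so
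$$g_i-\mu_i\log g_i\le e^{h_i}-\mu_ih_i+D/n.$$
These coordinates contribute at most $D$ to $\mathrm{KL}(\mu,g)-\mathrm{KL}(\mu,e^h)$. From now on, all vectors and sums are restricted to $A$.

Fix $y$ and $i\in A$. Put $\hat h=\hat h(y)$, $\nu=e^{\hat h}$ and $u=\hat h(y+\delta_i)-\hat h$. Subtracting the two first-order conditions in the direction $u$ gives
$$\sum_j\big(G_j'(\hat h_j+u_j)-G_j'(\hat h_j)\big)u_j=2u_i.$$
The bound $G_j''\ge w_j/2$, together with (3.2), yields $2|u|_\infty^2\le2u_i$. Hence $|u|_\infty\le1$. The bound $G_j''(t)\ge e^t/2$ yields $\sum_j\nu_ju_j(e^{u_j}-1)\le4u_i$.

Lemma 6.1 then gives $0\le u_i\le4q_i/(1-e^{-1})$, where the $q_i$ depend only on $\nu$ and the model, and $\sum_i\nu_iq_i\le D$. As $u_i\le1$, we get $e^{u_i}-1\le(e-1)u_i\le4e\,q_i$. Since $g_i(y)=\nu_ie^{u_i}$, summing over $i$ gives
$$\sum_ig_i(y)\le\sum_i\nu_i+4eD\le\sum_iG_i(\hat h_i(y))+4eD.\tag{5.4}$$

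The bound $|u|_\infty\le1$ also shows that $\hat h(y)$ grows at most linearly in $y$. So (5.2) applies, and
$$\mu_i\,\mathbb E\log g_i(Y')=2\,\mathbb E\big(Y_i'\hat h_i(Y')\big).$$
Combining this with (5.4) and the definition of $\hat h$, we obtain
$$\begin{aligned}\mathbb E\sum_i\big(g_i(Y')-\mu_i\log g_i(Y')\big)&\le4eD+\mathbb E\sum_i\big(G_i(\hat h_i(Y'))-2Y_i'\hat h_i(Y')\big)\\&\le4eD+\sum_i\big(G_i(h_i)-\mu_ih_i\big).\end{aligned}$$
The second part of (3.5) completes the proof. $\square$

#### 5.3.3 Proof of Proposition 5.2

Work conditionally on $Y'$, so that the $g^\tau$ are fixed positive vectors. Let
$$F(t,y)=\log\sum_\tau\pi_\tau\exp\big(\langle y,\log g^\tau\rangle-t|g^\tau|_1\big).$$
At $y=N(t)$ we have $\partial_tF=-|\bar g(t)|_1$ and $F(t,y+\delta_i)-F(t,y)=\log\bar g_i(t)$. Moreover $F(0,0)\le0$. Integrate (5.3), and keep a single term of the sum defining $F$:
$$\int_0^{1/2}\mathbb E\big(\langle\mu,\log\bar g(t)\rangle-|\bar g(t)|_1\big)dt\ge\mathbb E\,F(\tfrac12,N(\tfrac12))\ge\log\pi_\tau+\tfrac12\big(\langle\mu,\log g^\tau\rangle-|g^\tau|_1\big).$$
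Equivalently,
$$2\int_0^{1/2}\mathbb E\,\mathrm{KL}(\mu,\bar g(t))\,dt\le\mathrm{KL}(\mu,g^\tau)+2\log(1/\pi_\tau).$$
Integrate over $Y'$. Since $\mathrm{KL}(\mu,\cdot)$ is convex, Jensen's inequality applied to (3.6) gives the result. $\square$

#### 5.3.4 Proof of Proposition 5.3

We let the noise appear gradually while the coefficient of $\mathrm{KL}$ increases slowly. Put
$$\beta=\alpha/5,\qquad\gamma=\theta\beta/2,\qquad\theta_t=\theta(1-\beta)+2\gamma t\quad(0\le t\le1).$$
Then $\theta_1=\theta$, $\ \theta_0\ge4\theta/5$, $\ \gamma=2\lambda(1+B)$ and $\eta=\beta\gamma/2$. Define
$$v(t,z)=\max_{h\in\mathcal H}\big\{\langle h-f,z\rangle-\theta_t\mathrm{KL}(\mu,e^h)\big\}.$$
By strict concavity and compactness, the maximizer $h(t,z)$ is unique and continuous. Hence $v$ is continuously differentiable. With $\xi=h(t,z)-f$,
$$\partial_{z_i}v=\xi_i,\qquad\partial_tv=-2\gamma\sum_i\mu_i\omega(\xi_i).$$
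These derivatives are bounded.

*Step 1: the effect of one count.* Fix $(t,z)$ and put $\nu=e^{h(t,z)}$. For $s\in(0,1]$ let $u=h(t,z+s\delta_i)-h(t,z)$. Adding the variational inequalities of the two maximizers gives
$$\sum_j\nu_ju_j(e^{u_j}-1)\le su_i/\theta_t.$$
The left-hand side is at least $e^{-B}|u|_2^2\ge e^{-B}|u|_\infty^2/\kappa_m$. So $|u|_\infty\le\kappa_me^B/\theta_0$, and $|u|_\infty\le\eta$ under either hypothesis.

Since $\eta/(1-e^{-\eta})\le e^\eta$, Lemma 6.1 yields $0\le u_i\le se^\eta q_i/\theta_0$. The quantity $r_i=v(t,z+\delta_i)-v(t,z)-\xi_i$ is the integral of $u_i$ over $s\in[0,1]$. Therefore
$$0\le r_i\le\eta,\qquad\sum_i\nu_ir_i\le\frac{e^\eta D_m}{2\theta_0}.\tag{5.5}$$

*Step 2: a differential equation.* Let $F(t,y)=\exp(\lambda v(t,y-t\mu))$. By (5.3),
$$\frac d{dt}\mathbb E\,F(t,N(t))=\lambda\,\mathbb E\Big(F(t,N(t))\sum_i\mu_i\Gamma_i\Big),\qquad\Gamma_i=r_i+\frac{\omega(\lambda(\xi_i+r_i))}\lambda-2\gamma\,\omega(\xi_i),\tag{5.6}$$
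where $\xi_i$ and $r_i$ are evaluated at $(t,N(t)-t\mu)$.

*Step 3: a bound on $\Gamma_i$.* For $0\le s\le1$ and $x\ge-2B$ we have
$$\omega(sx)\le s^2(1+B)\,\omega(x).$$
For $x\ge0$ this follows from the power series. For $x<0$ it follows from $\omega(sx)\le s^2x^2/2$ and $\omega(x)\ge x^2/(2+|x|)$.

Use convexity, this inequality with $s=2\lambda$, and $\omega(r_i)\le r_i$:
$$\frac{\omega(\lambda(\xi_i+r_i))}\lambda\le\frac{\omega(2\lambda\xi_i)+\omega(2\lambda r_i)}{2\lambda}\le\gamma\,\omega(\xi_i)+\beta r_i.$$
Let $a=(1+\beta)r_i/\gamma$, so that $0\le a\le2\eta/\gamma=\beta$. By (2.1),
$$\Gamma_i\le\gamma(a-\omega(\xi_i))\le\gamma e^{\xi_i}(e^a-1)\le e^{2\beta}e^{\xi_i}r_i.$$
As $\mu_ie^{\xi_i}=\nu_i$, (5.5) gives
$$\sum_i\mu_i\Gamma_i\le\frac{e^{2\beta+\eta}}{1-\beta}\,\frac{D_m}{2\theta}\le(1+\alpha)\frac{D_m}{2\theta}.$$
For the last inequality, note that $\eta\le\beta/20$ and $-\log(1-\beta)\le1.12\beta$. Also $3.17\beta\le\alpha\log2\le\log(1+\alpha)$.

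Finally $F(0,0)\le1$ and $F(1,N(1))=e^{\lambda W(\mathcal H)}$. Gronwall's lemma applied to (5.6) ends the proof. $\square$

### 5.4 Proof of the bounds given in Theorem 4.1

Write $s=D/n$ and $B'=(B+\log s)_+$. Lemma 6.4(a) gives $\kappa(V_j)\le Cs$ for some $C\ge1$. So every $h\in V_j$ with $\underline h\ge-B$ satisfies
$$\rho(h)\le\min\{C(\log(4C)+B')^2,\ n/D\}.$$
Thus (4.2) follows from Theorem 3.1. It remains to prove (4.1).

*Blocks.* Take $R,T,C_0$ and $Q_z$ from Lemma 6.4(b), and assume $D\ge2R$. Let $J=\lfloor D/(2R)\rfloor\ge D/(4R)$, and let $k_l=(2l-1)R$ for $1\le l\le J$. Block $l$ is the set of indices $i$ with $Dx_i-k_l\in(-R,R]$. By (W2), the function $(Q_z-T)(D\cdot-k_l)$ belongs to $V_j$. It vanishes at the design points outside block $l$.

The points $Dx_i$ have spacing $s\le1$. A block therefore contains at most $3R/s$ of them. A half-open subinterval of $(0,D]$ of length $b\ge s$ contains at least $b/(2s)$ of them.

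We use two priors. Under each, the restrictions of $f$ to the blocks are independent and $f$ is fixed elsewhere. The data outside a block are then independent of the parameter and of the data inside it. So the Bayes risk for the additive loss $\mathrm{KL}$ is at least the sum of the Bayes risks of the $J$ blocks, each considered alone.

*First prior.* Let
$$f=\frac{\sqrt s}{C_0}\sum_{l=1}^J\sigma_l\,(T-Q_0)(D\cdot-k_l),$$
with independent $\sigma_l$, uniform on $\{0,1\}$. Then $|f|_\infty\le\sqrt s\le B$.

In one block, let $H^2$ be the squared Euclidean distance between the square roots of the two possible mean vectors. We have $T-Q_0\ge1$ on $[0,1]$, and $|x|/3\le|e^{x/2}-1|\le|x|$ for $|x|\le1$. Hence
$$\frac1{18C_0^2}\le H^2\le3R.$$

Since $\mathrm{KL}(\mu,\nu)\ge|\sqrt\mu-\sqrt\nu|_2^2$, the two possible losses of any decision add up to at least $H^2/2$. The two laws $P_0,P_1$ have Hellinger affinity $e^{-H^2/2}$. By Le Cam's inequality, $\sum_y\min(P_0(y),P_1(y))\ge e^{-H^2}/2$. The Bayes risk of the block is thus at least $H^2e^{-H^2}/8$, which is bounded below by a positive constant.

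*Second prior.* Let $M=\lfloor\min\{\sqrt{B'/C_0},\,n/D\}\rfloor$, and suppose $M\ge2$. With independent $z_l$, uniform on $\{0,1/M,\dots,(M-1)/M\}$, let
$$f=\log(Ms)-M^2\Big(T+\sum_{l=1}^J(Q_{z_l}-T)(D\cdot-k_l)\Big).$$
This function lies in $V_j$. It satisfies $-B\le\log s-C_0M^2\le f\le\log(Ms)\le0$. On block $l$, when $z_l=z$, the means are
$$\mu_i^z=Ms\exp\big(-M^2Q_z(Dx_i-k_l)\big).$$

The indices with $Dx_i-k_l\in[-1,2]$ have total mean at most $Ms+\sqrt\pi\le3$, by comparison with the Gaussian integral. The other indices of the block have total mean at most $3RMe^{-M^2}\le R$. So for every $z$, all the counts of the block vanish with probability at least $e^{-R-3}$.

Let $\nu$ be the decision taken on that event. Put $U_z=\{i:Dx_i-k_l\in[z,z+1/M)\}$, and let $U$ be the union of these $M$ disjoint sets. Writing $\mu(U)=\sum_{i\in U}\mu_i$, we have
$$\mu^z(U)\le3,\qquad\mu^z(U_z)\ge\frac1{2Ms}\cdot\frac{Ms}e=\frac1{2e}.$$
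By (2.1), the loss at coordinate $i$ is at least $a\mu_i^z-(e^a-1)\nu_i$ for every real $a$. Choose $e^a=(M+1)/2$ on $U_z$ and $e^a=1/2$ on $U\setminus U_z$. The loss on the block is then at least
$$\frac{\log(M+1)}{2e}-3\log2-\frac M2\nu(U_z)+\frac12\nu(U).$$
The last two terms cancel on averaging over $z$. The loss being nonnegative, the Bayes risk of the block is at least
$$e^{-R-3}\Big(\frac{\log(M+1)}{2e}-3\log2\Big).$$

*Conclusion.* Use the second prior when $M$ exceeds a large numerical constant, and the first one otherwise. The minimax risk for $K$ is then at least $c\,(J/n)(1+\log(M+1))$, where $c>0$ depends only on the wavelet. Since $(M+1)^2\ge\min\{B',n/D\}/C_0$, this proves (4.1). $\square$

*Proof of Corollary 4.1.* Fix one admissible wavelet. Take $D'=2^j\in(D/2,D]$ and $n'=D'\lfloor\min\{B,n/D\}\rfloor\le n$. Let $S$ consist of the vectors whose first $n'$ coordinates are the values of an element of $V_j$ at the points $i/n'$, and whose other coordinates are zero. We have
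$$B-\log(n'/D')\ge B-\log B\ge B/2,\qquad n'/D'\ge\tfrac12\min\{B,n/D\}.$$
Apply (4.1) with $(n',D',B)$, and multiply by $n'/n$. $\square$

## 6 Appendix: technical lemmas

### 6.1 Stability

**Lemma 6.1.** *Let $S$ be a subspace of dimension at most $D$ and let $\nu$ be a positive vector. Put $q_i=\sup\{u_i^2:u\in S,\ \sum_j\nu_ju_j^2\le1\}$. Then $\sum_i\nu_iq_i\le D$.*

*Moreover, let $s,\eta>0$. If $u\in S$ satisfies $|u|_\infty\le\eta$ and $\sum_j\nu_ju_j(e^{u_j}-1)\le su_i$, then*
$$0\le u_i\le\frac{s\,\eta}{1-e^{-\eta}}\,q_i.$$

*Proof.* The numbers $\nu_iq_i$ are the diagonal entries of the orthogonal projector onto $\{(\sqrt{\nu_j}u_j)_j:u\in S\}$. They therefore sum to $\dim S$.

Let $b=(1-e^{-\eta})/\eta$. For $x\ge-\eta$ we have $x(e^x-1)\ge bx^2$. Hence $b\sum_j\nu_ju_j^2\le su_i$. It follows that $u_i\ge0$ and $u_i^2\le q_isu_i/b$. $\square$

### 6.2 Existence of floors

The next lemma is a form of the equivalence theorem of (Kiefer & Wolfowitz 1960).

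**Lemma 6.2.** *For every $A$ there is $w\in[0,4]^A$ satisfying (3.2), with $|w|_1\le4D_m$.*

*Proof.* Write the restrictions of $S_m$ to $A$ as $u_i=z_i^\top\beta$, where the $z_i$ span $\mathbb R^{D'}$ and $D'\le D_m$. If $D'=0$, take $w=0$.

Otherwise let $I(a)=\sum_ia_iz_iz_i^\top$. The function $\log\det I(a)-\sum_ia_i$ attains its maximum on $[0,\infty)^A$. At a maximizer, $q_i=z_i^\top I(a)^{-1}z_i$ is at most $1$, with equality when $a_i>0$. By the Cauchy-Schwarz inequality, $u_i^2\le\sum_ja_ju_j^2$.

The numbers $a_i=a_iq_i$ are the diagonal entries of an orthogonal projector of rank $D'$. So $a_i\le1$ and $\sum_ia_i=D'$. Take $w=4a$. $\square$

### 6.3 Counting the candidates

The pseudo-dimension of a class of real functions is the Vapnik-Chervonenkis dimension of its subgraphs. For a linear space it is at most the linear dimension (Dudley 1978). It does not increase on passing to a subclass, adding a fixed function, or composing with a nondecreasing map. We use two classical bounds.

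- (Sauer 1972): a class of subsets of $n$ points with Vapnik-Chervonenkis dimension at most $D\le n$ has at most $(en/D)^D$ members.
- (Haussler 1995, Corollary 3): consider a class of $[0,1]$-valued functions with pseudo-dimension at most $D$, a probability $P$, and $0<\varepsilon\le1$. Any subfamily whose pairwise $L^1(P)$ distances exceed $\varepsilon$ has at most $e(D+1)(2e/\varepsilon)^D$ members.

**Lemma 6.3.** *Let $D=D_m$. Then $|\mathcal A_m|\le(en/D)^D$. For every floor and every integer $k\ge0$, some nonempty set $\mathcal C\subset[0,\infty)^A$ with at most $(4e^{k+2})^D$ points satisfies (3.3).*

*Proof.* The first assertion is Sauer's bound. For the second, take $\mathcal C=\{0\}$ if $|w|_1=0$, or if no $h$ satisfies the premise of (3.3).

Otherwise put $b^2=e^kD/|w|_1$. For the $h$ satisfying the premise, the vectors $d(h)/b$ form a $[0,1]$-valued class of pseudo-dimension at most $D$. Take $P=w/|w|_1$ and $\varepsilon=e^{-k}$. Let $\mathcal C/b$ be a maximal subfamily with pairwise distances exceeding $\varepsilon$. Then
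$$|\mathcal C|\le e(D+1)(2e^{k+1})^D\le(4e^{k+2})^D.$$
By maximality, each such $h$ admits $c\in\mathcal C$ with
$$\sum_iw_i(d_i(h)-c_i)^2\le b\sum_iw_i|d_i(h)-c_i|\le b^2|w|_1\varepsilon=D.\qquad\square$$

### 6.4 Two properties of wavelet spaces

**Lemma 6.4.** *In the setting of Section 2.2, the following hold with constants depending only on the wavelet.*

*(a) For $x_i=i/n$ and $D\le n$, we have $\kappa(V_j)\le CD/n$.*

*(b) There are an integer $R>L$, constants $2\le T\le C_0$, and functions $Q_z:\mathbb R\to[0,C_0]$, $z\in[0,1]$, such that:*

- *$Q_z(x)=(x-z)^2$ on $[-1,2]$, and $Q_z\ge1$ elsewhere;*
- *$Q_z-T$ is a linear combination of the $\varphi(\cdot-k)$ with $|k|\le R-L$.*

*Proof.* (a) Let $u\in V_j$ have coefficient vector $\beta$ in the basis of (W1). Then $|u|_\infty\le C\sqrt D|\beta|_2$.

Let $u^\circ$ be the step function equal to $u(x_i)$ on $((i-1)/n,i/n]$. Let $\varepsilon(\cdot)$ be a common modulus of continuity of the $\varphi_k$. The support conditions in (W1) give $\|u-u^\circ\|_{L^2}\le C\varepsilon(D/n)|\beta|_2$.

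If $D/n$ is below a suitable constant, it follows that $n^{-1/2}|u|_2=\|u^\circ\|_{L^2}\ge|\beta|_2/2$, which proves the claim. Otherwise use $\kappa\le1$.

(b) The coefficients $a_k=\int(t+k-z)^2\varphi(t)dt$ equal $k^2+O(1+|k|)$, uniformly in $z$. For an integer $r>2L+2$, set
$$Q_z=\sum_{|k|\le r}a_k\varphi(\cdot-k)+r^2\sum_{|k|>r}\varphi(\cdot-k).$$
If $|x|\le r-L$, (W3) gives $Q_z(x)=(x-z)^2$, which is at least $1$ outside $[-1,2]$.

If $|x|>r-L$, only indices with $|k|>r-2L$ contribute, and their coefficients are all $r^2+O(r)$. Now $\sum_k\varphi(x-k)=1$ by (W3), and $\sum_k|\varphi(x-k)|$ is bounded. So $Q_z(x)=r^2+O(r)$, uniformly in $x$ and $z$.

Fix $r$ so large that this last quantity is at least $1$. Take $T=r^2$, $R=r+L$ and $C_0=\sup_{x,z}Q_z(x)$. $\square$

## References

Abramovich, F. & Grinshtein, V. (2016), 'Model selection and minimax estimation in generalized linear models', *IEEE Trans. Inform. Theory* **62**, 3721–3730.

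Barron, A. R. (1987), Are Bayes rules consistent in information?, *in* 'Open Problems in Communication and Computation', Springer, pp. 85–91.

Birgé, L. (2007), Model selection for Poisson processes, *in* 'Asymptotics: Particles, Processes and Inverse Problems', IMS Lecture Notes Monogr. Ser. **55**, pp. 32–64.

Catoni, O. (2004), *Statistical Learning Theory and Stochastic Optimization*, Lecture Notes in Mathematics 1851, Springer.

Chardon, H., Pathak, R. & Zhivotovskiy, N. (2026), 'Beyond modern asymptotics for log-likelihood ratios in logistic regression', arXiv:2608.02507.

Chen, J. (2022), 'Estimating a regression function in exponential families by model selection', arXiv:2203.06656.

Chen, L. H. Y. (1975), 'Poisson approximation for dependent trials', *Ann. Probab.* **3**, 534–545.

Cleynen, A. & Lebarbier, E. (2014), 'Segmentation of the Poisson and negative binomial rate models: a penalized estimator', *ESAIM Probab. Stat.* **18**, 750–769.

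Cohen, A., Daubechies, I. & Vial, P. (1993), 'Wavelets on the interval and fast wavelet transforms', *Appl. Comput. Harmon. Anal.* **1**, 54–81.

Daubechies, I. (1992), *Ten Lectures on Wavelets*, SIAM.

Dudley, R. M. (1978), 'Central limit theorems for empirical measures', *Ann. Probab.* **6**, 899–929.

Flynn, C. J., Hurvich, C. M. & Simonoff, J. S. (2013), 'Efficiency for regularization parameter selection in penalized likelihood estimation of misspecified models', *J. Amer. Statist. Assoc.* **108**, 1031–1043.

Foster, D. J., Kale, S., Luo, H., Mohri, M. & Sridharan, K. (2018), Logistic regression: the importance of being improper, *in* 'Proceedings of the 31st Conference on Learning Theory'.

Haussler, D. (1995), 'Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension', *J. Combin. Theory Ser. A* **69**, 217–232.

Hudson, H. M. (1978), 'A natural identity for exponential families with applications in multiparameter estimation', *Ann. Statist.* **6**, 473–484.

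Kiefer, J. & Wolfowitz, J. (1960), 'The equivalence of two extremum problems', *Canad. J. Math.* **12**, 363–366.

Komaki, F. (2006), 'A class of proper priors for Bayesian simultaneous prediction of independent Poisson observables', *J. Multivariate Anal.* **97**, 1815–1828.

Leblanc, F. & Letué, F. (2006), Maximum likelihood estimation in Poisson regression via wavelet model selection, Technical Report 0607, IAP Statistics Network; version of 27 April 2006.

Lerasle, M. & Roche, A. (2026), 'Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design', arXiv:2609.34757.

Mourtada, J. & Gaïffas, S. (2022), 'An improper estimator with optimal excess risk in misspecified density estimation and logistic regression', *J. Mach. Learn. Res.* **23**; arXiv:1912.10784.

Rigollet, P. (2012), 'Kullback-Leibler aggregation and misspecified generalized linear models', *Ann. Statist.* **40**, 639–665.

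Sauer, N. (1972), 'On the density of families of sets', *J. Combin. Theory Ser. A* **13**, 145–147.

Yang, Y. (2000), 'Mixing strategies for density estimation', *Ann. Statist.* **28**, 75–87.
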